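# Unbiasedness of Antithetic Markov Chain Sampling via an Exchange Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Neufeld, Bowling and Schuurmans that *antithetic Markov chain sampling* (AMCS) is unbiased. The original argument derives the density of a whole trajectory, shows that it does not depend on the starting index, and marginalizes it to obtain a symmetric kernel. We replace this construction with one *exchange identity*, obtained from the Markov property and a change in the order of integration. If the two chains accept $L$ and $R$ moves and so collect $M$ points, the theorem then reduces to $(L+1+R)/M=1$. The proof also identifies the exact support condition needed on the proposal, which the original statement leaves implicit.

## 1 Introduction

The quantities to be estimated are

$$\mathcal I \doteq \int h(x)\pi(x)\,dx, \qquad \mathcal Z_{\hat\pi}\doteq\int\hat\pi(x)\,dx, \tag{1}$$

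for a probability density $\pi$ on $\mathbb R^d$, a positive constant multiple $\hat\pi$ of $\pi$, and a bounded measurable $h$. Each has the form $\int f$. *Importance sampling* estimates such an integral by $f(X_0)/\pi_0(X_0)$, with $X_0$ drawn from a *proposal density* $\pi_0$.

When $f$ is sharply peaked, most draws miss its modes. Neufeld, Bowling and Schuurmans [5] therefore run two randomly stopped Markov chains from $X_0$ and replace $f(X_0)$ by the average of $f$ over the points collected. Their main result [5, Theorem 1] is that this introduces no bias. The difficulty is that the number of points being averaged is random and depends on the points themselves.

In this paper we prove that result without computing the law of a trajectory. Suppose that one chain has travelled from $x$ to $y$, or that the opposite chain has travelled from $y$ to $x$ in the same number of steps. *What remains to be simulated is the same in both cases.* The random denominator therefore has the same conditional law in both, and we never need to know what that law is.

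**Notation** Integrals are with respect to Lebesgue measure and all functions are Borel. We write $\mathbb I\{\cdot\}$ for an indicator, and $K(x,y)$ for the density at $y$ of a transition from $x$. The symbols $\mathbb P_x$ and $\mathbb E_x$ refer to a run started at $X_0=x$, while $\mathbb E$ and $\mathbb V$ refer to $X_0\sim\pi_0$.

## 2 Background and Related Work

The closest work is the proof in [5], which is the simplest proof of the theorem that we know of. It treats the trajectory average as the expected value at a uniformly chosen point. Four lemmas then show that the passage from $X_0$ to this point is a symmetric Markov kernel and that such kernels introduce no bias. AMCS also appears in Neufeld's thesis [4], whose full text we have not consulted.

Growing a chain in both directions appears earlier in Neal's *linked importance sampling* [3]. There the length is fixed in advance, and the proof again compares densities of whole trajectories. *Nonequilibrium importance sampling* [6] and its discrete-time counterpart [9] also average over forward and backward orbits. Their dynamics are deterministic and their weights differ from those of AMCS.

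Our accounting has two precedents. *Greedy importance sampling* [7, 8] is unbiased because the weights that a point receives from all possible starting points are designed to total one. The *mass-transport principle* [2, 1] equates the expected mass sent with the expected mass received, and [1, Proposition 2.2] verifies it one distance at a time, as we do. We borrow these ways of counting but invoke no result from these papers. Our only tools are the Markov property and Tonelli's theorem.

## 3 Antithetic Markov Chain Sampling

We first recall the method of [5]. Its inputs are a *positive* and a *negative* transition density, $K_+$ and $K_-$, and *acceptance functions* $A_+$ and $A_-$ with values in $[0,1]$. Write $p_\pm(x,y)\doteq K_\pm(x,y)A_\pm(x,y)$ for the density of an accepted move.

**Definition 1.** *The pairs $(K_+,A_+)$ and $(K_-,A_-)$ are* jointly symmetric *when $p_+(x,y)=p_-(y,x)$ for all $x,y$.*

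> **Algorithm 1** One AMCS run
>
> 1. Draw $X_0\sim\pi_0$.
> 2. For $j=1,2,\dots$, draw $X_j\sim K_+(X_{j-1},\cdot)$ and accept it with probability $A_+(X_{j-1},X_j)$. Stop at the first rejection. Let $R$ be the number of accepted moves.
> 3. Starting again from $X_0$, with fresh randomness, generate $X_{-1},X_{-2},\dots$ in the same way from $(K_-,A_-)$. Let $L$ be the number of accepted moves.
> 4. Return the *accepted points* $X_{-L},\dots,X_R$.

The number of accepted points is $M\doteq L+1+R$, which is denoted $\bar M$ in [5]. As in that paper, the chains must stop.

**Assumption 1.** *For almost every $x$, $\mathbb P_x(M<\infty)=1$.*

Define the trajectory average of a function $f$ by

$$\bar f\doteq\frac1M\sum_{j=-L}^{R}f(X_j). \tag{2}$$

The estimators $\mathcal I^N_{AMCS}$ and $\mathcal Z^N_{AMCS}$ are the means of $\bar f/\pi_0(X_0)$ over $N$ independent runs, with $f=h\pi$ and $f=\hat\pi$ respectively.

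The proof in [5] cancels $\pi_0(x)/\pi_0(x)$ at every $x$, so it tacitly treats the proposal as positive. We use the following weaker condition, which is vacuous when $\pi_0>0$. It is also necessary, so our proof covers every case in which the conclusion of the original theorem is true.

**Assumption 2.** *For almost every $x$ with $\pi_0(x)=0$, the density $\pi$ vanishes at all accepted points, $\mathbb P_x$-almost surely.*

### 3.1 Unbiasedness

The average in Eq. (2) has three parts, contributed by the positive chain, the starting point and the negative chain. The following *exchange identity* expresses the contribution of each chain through the length of the other.

**Lemma 1.** *Under joint symmetry and Assumption 1, every $f\ge0$ satisfies*

$$\int\mathbb E_x\Big[\frac1M\sum_{j=1}^{R}f(X_j)\Big]dx=\int f(x)\,\mathbb E_x\Big[\frac LM\Big]dx,$$

$$\int\mathbb E_x\Big[\frac1M\sum_{j=1}^{L}f(X_{-j})\Big]dx=\int f(x)\,\mathbb E_x\Big[\frac RM\Big]dx.$$

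(Condition on the point reached after $j$ moves and interchange two integrals. Appendix A contains the complete proof.)

The starting point contributes $\int f(x)\,\mathbb E_x[1/M]\,dx$. Adding the three parts gives

$$\int\mathbb E_x[\bar f]\,dx=\int f(x)\,\mathbb E_x\Big[\frac{L+1+R}{M}\Big]dx=\int f(x)\,dx. \tag{3}$$

Now suppose that $f\ge0$ vanishes wherever $\pi$ does. By Assumption 2, the set $\{\pi_0=0\}$ contributes nothing to the left side of Eq. (3). Hence

$$\mathbb E\Big[\frac{\bar f}{\pi_0(X_0)}\Big]=\int_{\{\pi_0>0\}}\mathbb E_x[\bar f]\,dx=\int f(x)\,dx. \tag{4}$$

This gives the theorem of [5].

**Theorem 1.** *Under joint symmetry and Assumptions 1 and 2, for every $N\ge1$,*

$$\mathbb E\big[\mathcal I^N_{AMCS}\big]=\mathcal I,\qquad\mathbb E\big[\mathcal Z^N_{AMCS}\big]=\mathcal Z_{\hat\pi}.$$

(Apply Eq. (4) to $\hat\pi$ and to the positive and negative parts of $h\pi$. All three have finite integrals, so the last two may be subtracted. Then average over the $N$ runs.)

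### 3.2 Variance Analysis

The *variance capture* identity [5, Eq. (13)] was originally derived from the symmetric kernel. It too follows from Eq. (4), so it is not lost by discarding that kernel.

As in [5], suppose that $\pi_0$ is *locally uniform*, meaning that almost surely $\pi_0(X_j)=\pi_0(X_0)$ at every accepted point. Suppose also that the variance $v_{IS}$ of one importance sampling draw is finite. Put $W_j\doteq h(X_j)\pi(X_j)/\pi_0(X_0)$, and let $\bar W$ be its average over the accepted points.

Apply Eq. (4) to the function equal to $(h\pi)^2/\pi_0$ on $\{\pi_0>0\}$ and to zero elsewhere. This gives $\mathbb E[M^{-1}\sum_jW_j^2]=v_{IS}+\mathcal I^2$. Since $M^{-1}\sum_jW_j^2=\bar W^2+M^{-1}\sum_j(W_j-\bar W)^2$ and $\mathbb E[\bar W]=\mathcal I$, we obtain

$$\mathbb V(\bar W)=v_{IS}-\mathbb E\Big[\frac1M\sum_{j=-L}^{R}(W_j-\bar W)^2\Big]. \tag{5}$$

### 3.3 Parameterization

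We next ask which choices of proposal and acceptance function are admissible. Eq. (3) does not use Assumption 2, so without that assumption we still have

$$\mathbb E\big[\mathcal Z^N_{AMCS}\big]=\mathcal Z_{\hat\pi}\Big(1-\int_{\{\pi_0=0\}}\mathbb E_x[\bar\pi]\,dx\Big). \tag{6}$$

The integral vanishes exactly when Assumption 2 holds, which proves its necessity.

The usual importance sampling condition, $\mathrm{supp}(\pi)\subseteq\mathrm{supp}(\pi_0)$, is not enough. Let $\pi=\pi_0$ be uniform on $[0,1)$ and let $h=1$. Take $K_+(x,\cdot)$ uniform on $[1,2)$ and $K_-(x,\cdot)$ uniform on $[0,1)$, with

$$A_+(x,y)=\mathbb I\{0\le x<1\},\qquad A_-(x,y)=\mathbb I\{1\le x<2\}.$$

These pairs are jointly symmetric, and neither chain can accept more than one move. Every run from $\pi_0$ returns one point in $[0,1)$ and one in $[1,2)$. The estimate is therefore always $1/2$, whereas $\mathcal I=1$.

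The *threshold* rule of [5] prevents this. Suppose that moves out of $x$ can be accepted only when $\hat\pi(x)>\varepsilon>0$, and that $\pi$ vanishes wherever $\pi_0$ does. A run started in $\{\pi_0=0\}$ then accepts no move, so Assumption 2 holds.

## 4 Comparison with the Original Proof

The table shows what becomes of each ingredient of the proof in [5].

| Ingredient of [5] | Present proof |
|---|---|
| A uniform random index and the law of the selected point (Eq. (10), Lemma 4) | Not used |
| The density of a variable-length trajectory, including both rejected endpoints (Eq. (11)) | Not used |
| Invariance of that density under a change of starting index (Lemma 2) | Only the $j$-step form of Definition 1 |
| A kernel defined by a triple sum of marginals, and its symmetry by reindexing (Eq. (12), Lemma 3) | One conditioning, a single sum over $j$, and $L+1+R=M$ |
| Unbiasedness under a symmetric kernel (Lemma 1) | One interchange of integrals |

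One could shorten the original argument by integrating $\bar f$ directly against the trajectory density. That would still require the density, its invariance, and sums over lengths and starting positions. Here everything beyond $x$ and $y$, including both rejections, is absorbed into one conditional expectation that is never evaluated.

Avoiding the kernel also removes a technical problem. The selected point equals $X_0$ with positive probability, so its conditional law has an atom and no density. Eq. (12) of [5] omits this atom, and a complete version of that argument must restore it. In Eq. (3) it is simply the term $1/M$.

## 5 Conclusion

We have derived the unbiasedness of AMCS from a single identity. After integration over the starting point, the positive chain, the starting point and the negative chain give $f(x)$ the weights $\mathbb E_x[L/M]$, $\mathbb E_x[1/M]$ and $\mathbb E_x[R/M]$, and these add to one. The argument needs no moment condition on the chain lengths, and it gives the exact bias of the normalizing constant estimator when the proposal's support is too small.

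# Appendix

## A Proof of Lemma 1

Fix $j\ge1$. For a run started at $x$, the density of $X_{\pm j}$ on the event that the first $j$ moves in that direction are accepted is

$$p_\pm^j(x,y)\doteq\int p_\pm(x,z_1)\,p_\pm(z_1,z_2)\cdots p_\pm(z_{j-1},y)\,dz_1\cdots dz_{j-1},$$

with $p^1_\pm=p_\pm$. Definition 1, applied to each factor, gives $p_+^j(x,y)=p_-^j(y,x)$.

Condition on either of the following:

- the run starts at $x$, and its positive chain is at $y$ after $j$ accepted moves;
- the run starts at $y$, and its negative chain is at $x$ after $j$ accepted moves.

In both cases $j+1$ points have been collected. By the Markov property and the independence of the two chains, the remaining points come from a fresh negative chain out of $x$ and an independent fresh positive chain out of $y$. In both cases, therefore, the conditional expectation of $1/M$ is

$$w_j(x,y)\doteq\sum_{\ell,r\ge0}\frac{\mathbb P_x(L=\ell)\,\mathbb P_y(R=r)}{\ell+(j+1)+r}.$$

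It follows that

$$\begin{aligned}
\int\mathbb E_x\Big[\frac{\mathbb I\{j\le R\}\,f(X_j)}{M}\Big]dx
&=\iint p_+^j(x,y)\,w_j(x,y)\,f(y)\,dy\,dx&&\text{(first case)}\\
&=\int f(y)\int p_-^j(y,x)\,w_j(x,y)\,dx\,dy&&\text{(symmetry, Tonelli)}\\
&=\int f(y)\,\mathbb E_y\Big[\frac{\mathbb I\{j\le L\}}{M}\Big]dy&&\text{(second case).}
\end{aligned}$$

All terms are nonnegative and $\sum_{j\ge1}\mathbb I\{j\le L\}=L$, so summing over $j$ gives the first identity. Interchanging the roles of the two chains preserves Definition 1 and gives the second. ∎

## B A Remark on Termination

Assumption 1 requires termination from almost every starting point. Theorem 1 remains true if termination is required only for $X_0\sim\pi_0$.

To see this, set every quotient with denominator $M$ to zero on $\{M=\infty\}$. Appendix A is unchanged, and the right side of Eq. (3) becomes $\int f(x)\,\mathbb P_x(M<\infty)\,dx$. The probability equals one almost everywhere on $\{\pi_0>0\}$. On $\{\pi_0=0\}$, Assumption 2 applied to the accepted point $X_0$ forces $\pi=0$ almost everywhere. The integral thus equals $\int f$ whenever $f$ vanishes wherever $\pi$ does, and Eq. (4) follows as before.
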